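# Hypha: Near-Oracle Estimation of Meter Voltages on Unknown Radial Grids with Independent Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned state estimators for distribution grids are often compared with an oracle that receives the true topology, phases, impedances, and noise statistics. We ask how much unlabeled meter history can replace this information on an unseen grid.

We present *Hypha*, a polynomial time estimator that builds communication edges from voltage readings and receives no network model. We analyze it under linearized three-phase power flow on radial grids with well-conditioned lines, independent sub-Gaussian loads of comparable variance, calibrated injection readings, and voltage noise bounded above and below. Hypha trains on $\mathrm{poly}(\log n,1/\varepsilon)$ independent snapshots from $n$ arbitrarily placed meters. For every set of live voltage sensors, its average leave-one-out squared error on that set is then within $\varepsilon$ of the best linear estimator that knows the grid. Errors are measured in units of the largest voltage variance.

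We also treat exact three-phase AC power flow on radial grids with bounded loading, loads independent given a low-dimensional common factor, Gaussian meter noise, and a fixed random reporting rate. For fixed accuracy, a second estimator approaches the average Bayes risk at the meters after $O(\log n)$ snapshots. In the linear model, $\Omega(\varepsilon^{-1}\log n)$ snapshots are necessary. Our upper bounds are asymptotic and have large exponents or constants.

## 1 Introduction

Distribution operators must infer voltages from a few noisy live sensors. Classical estimators do this with a network model, but records of switch states, customer phases, and impedances are often wrong or missing. Smart meter history is easier to obtain, and this motivates estimators that transfer between grids.

Wei et al. (2026) study such an estimator, Mycelium, and compare it with weighted least squares given privileged information. They also prove that added communication edges improve linear voltage prediction. That result needs the true tree, an injection reading at every bus, and training on the population loss. Their experiments find no general advantage of designed edges over random ones. Two questions remain: how much the oracle's privileged information is worth, and how edges should be chosen when the tree is unknown.

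We answer both for radial grids under the assumptions below, counting cost in snapshots from the unseen grid. Regressing one voltage on all injections takes a number of snapshots linear in the number $n$ of meters. We show that polylogarithmically many suffice, even with any number of unmetered loads. Our main contributions are:

- **Oracle-level state estimation.** Under the linearized three-phase model with independent loads and conditions (A1)–(A4), Hypha approaches the best linear estimator that knows the grid. The guarantee is a leave-one-out average over any set of live sensors, however sparse (Theorem 1).

- **Communication edges without a topology.** A convex program applied to voltage covariances produces edges of bounded degree at each scale. Under the same assumptions, a few of the resulting neighborhoods cover the meters of every influential subtree (Lemmas 1 and 4).

- **Exact AC physics.** With bounded loading, conditionally independent loads, and noisy meters that report at a fixed random rate, $O(\log n)$ snapshots suffice for any fixed accuracy. The comparison is with the nonlinear Bayes estimator, averaged over meters (Theorem 2).

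- **Lower bounds.** In the linear model, logarithmically many snapshots are necessary. If each predictor sees only $b$ voltage histories chosen independently of the grid, then $\Omega(n/b)$ are necessary (Theorem 3).

## 2 Related Work

**Cross-grid learning.** Wei et al. (2026) evaluate one model on unseen distribution networks. Jolotia and Pareek (2026) and Sanghi et al. (2026) examine generalization of neural power flow models, and Ravi (2026) bounds the message passing depth required on a given grid. In these works the network is an input to the model.

**Learning distribution grids from data.** Park et al. (2018) recover a balanced radial grid with $O(N\log N)$ samples, where $N$ counts buses, from meters at all leaves. Rayas et al. (2022) need $O(d^2\log N)$ samples for degree $d$, but observe every node and assume a known injection covariance and an incoherence condition. Rin et al. (2026) study data requirements with phasors at every node. The data-driven power flow of Molodchyk et al. (2026) has a rank condition that requires more snapshots than buses. None of these results bounds the excess risk of state estimation with hidden loads.

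**Structured matrix recovery.** Hierarchical matrices can be recovered from few matrix–vector products when the hierarchy is known and the inputs are chosen (Lin et al., 2011; Halikias and Townsend, 2022). Jambulapati et al. (2018) recover inverse M-matrices from chosen products, and Amsel et al. (2025) treat general finite families with adaptive queries. Our inputs are passive and partly hidden. We borrow the randomized range finder (Halko et al., 2011), and our sets of spread averages are a form of reduced convex hull (Bennett and Bredensteiner, 2000).

**Local inference.** El Alaoui and Montanari (2019) prove that local algorithms are Bayes optimal on known amenable graphs for almost every revealing probability. We use their entropy derivative argument. We reach every reporting rate by comparing boundary size with random fluctuations, as in Aizenman and Wehr (1990). Lemma 7 is a version of the screening effect in kriging (Stein, 2002), and our last regression step follows Greenshtein and Ritov (2004).

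## 3 Task Overview and Hypha Architecture

### 3.1 Grid Representation and Inputs

The operating grid is a tree rooted at the substation. A *port* is a single-phase load connection. Port $j$ has a phase $\phi(j)$, a set $\pi(j)$ of lines on its root path, and a centered injection $s_j=(p_j,q_j)$. Each line $e$ has real $3\times3$ matrices $R_e,X_e$, which need not be symmetric. Absent phases are padded on the diagonal. The centered squared voltage magnitude is

$$
v_j=\sum_k\langle a_j(k),s_k\rangle,\qquad 
a_j(k)=\sum_{e\in\pi(j)\cap\pi(k)}\big(R_e^{\phi(j)\phi(k)},\,X_e^{\phi(j)\phi(k)}\big).
\tag{1}
$$

This includes LinDistFlow and its unbalanced extension (Gan and Low, 2014).

An arbitrary set $S$ of $n\ge2$ ports is metered. Meter $j$ records a voltage $y_j=v_j+\xi_j$ and an injection reading $z_j\in\mathbb R^2$. Set $z_j=0$ at unmetered ports, and write $z=(z_j)_{j\in S}$. Snapshots are independent and identically distributed. For a parameter $\kappa\ge1$, we assume:

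- **(A1) Lines.** Let $\ell_e>0$ be the largest absolute entry of $R_e$ and $X_e$. Then $f^{\mathsf T}(R_e+X_e)f\ge\ell_e\|f\|^2/\kappa$ for all $f\in\mathbb R^3$.
- **(A2) Loads and noise.** The pairs $(s_j,z_j)$ are independent across ports. The $\xi_j$ are uncorrelated with each other and with all these pairs. Every coordinate $x$ of $s_j,z_j,\xi_j$ is centered and satisfies $\mathbb E e^{x^2/\kappa}\le2$. At all ports $\operatorname{Cov}(s_j)\succeq I/\kappa$. At meters, $\operatorname{Cov}(z_j)\succeq I/\kappa$ and $\operatorname{Var}\xi_j\ge1/\kappa$.
- **(A3) Calibration.** The error $s_j-z_j$ is uncorrelated with $z_j$.
- **(A4) Voltage unit.** At every port, $\operatorname{Var}v_j\le1$.

In the usual linearization, $R_e+\mathrm iX_e=2D^*(r_e+\mathrm ix_e)D$, where $D$ is diagonal and unitary. For positive definite $r_e,x_e$, condition (A1) therefore holds with $\kappa$ the condition number of $r_e+x_e$.

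Condition (A3) holds for exact readings and for readings that are randomly missing and zero filled. After division by $1+\tau$, it also holds for the proportional noise of Wei et al. (2026). Hypha is invariant under a common rescaling of $z$, so it need not know $\tau$.

Apart from (A4), we place no restriction on depth, degree, line lengths, or the number of unmetered ports.

### 3.2 The Estimation Task

Training data consist of past snapshots of $(y,z)$. At a new snapshot, $z$ is available, but only a set $O\subseteq S$ of voltage sensors is live. For $i\in O$, we withhold $y_i$ and estimate $v_i$ from $z$ and $y_{O\setminus i}$.

Let $\mathcal E_i(O)$ be the mean squared error of the trained estimator on the new snapshot. Let $\mathcal E_i^\star(O)$ be the minimum error over all linear functions of the same readings. This oracle may use the tree, phases, impedances, and all covariances. For jointly Gaussian variables it is the Bayes estimator.

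### 3.3 Learned Communication Edges

Let $\widehat G$ be an empirical second moment matrix of $y$. For an integer level $m\ge1$, define

$$
\mathcal U_m=\Big\{u\in\mathbb R^S:\ 0\le u_j\le\tfrac1m,\ \textstyle\sum_ju_j\le1\Big\},\qquad
\gamma_m(j)=\max_{u\in\mathcal U_m}\big[2(\widehat Gu)_j-u^{\mathsf T}\widehat Gu\big].
$$

Thus $\gamma_m(j)$ is the variance of $y_j$ explained by a widely spread average of meters. We link distinct meters $j,j'$ at level $m$ when

$$
\widehat G_{jj'}>\tfrac12\big(\gamma_m(j)+\gamma_m(j')\big).
\tag{2}
$$

The *pool* of $j$ consists of $j$ and the meters linked to it.

**Lemma 1 (Bounded degree).** *Every level-$m$ pool has at most $m$ members.*

*Proof.* Suppose $j$ is linked to $m$ meters, and let $u\in\mathcal U_m$ be uniform on them. Using this $u$ in every maximum gives

$$\gamma_m(j)\ge2(\widehat Gu)_j-u^{\mathsf T}\widehat Gu,\qquad \sum_{j'}u_{j'}\gamma_m(j')\ge u^{\mathsf T}\widehat Gu .$$

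The sum of these inequalities contradicts the $u$-average of (2). ∎

### 3.4 Readouts and Training

Fix $\varepsilon\in(0,\frac12]$ and a sufficiently large constant $C_*=C_*(\kappa)$. Set

$$
L=\log\frac n\varepsilon,\quad \theta=\frac{\varepsilon^2}{L},\quad K=\Big\lceil\log_4\frac n\theta\Big\rceil,\quad m_k=4^k\lceil C_*\theta^{-2}\rceil,\quad J=\lceil\theta^{-2}\rceil,\quad h=\lceil\varepsilon^{-1}\rceil .
$$

Hypha uses five independent batches, whose sizes are rounded up to integers.

1. **Edges.** From $T_1=C_*L\theta^{-2}$ snapshots, compute $\widehat G$ and the pools at levels $m_0,\dots,m_K$.

2. **Keys.** Store $T_2=C_*L\theta^{-10}$ voltage snapshots. For $U\subseteq S$, let $\mathcal V(U)\subseteq\mathbb R^{2n}$ consist of the vectors supported on $U$ whose $p$ and $q$ parts are each a linear combination of these snapshots restricted to $U$. Its dimension is at most $2T_2$.

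3. **Pool selection.** Let $\hat c_i$ be the average of $y_iz$ over $T_3=C_*T_2\theta^{-2}$ snapshots. For each $i$ and $k$, start with $U=\emptyset$. Repeat $J$ times: choose the level-$m_k$ pool $B$ that maximizes $\|\operatorname{Proj}_{\mathcal V(B\setminus U)}\hat c_i\|$, and add it to $U$. Call the final set $U_{ik}$.

4. **Injection readout.** On $T_4=C_*T_2/\theta$ snapshots, fit $y_i\approx\langle\hat\beta_i,z\rangle$ by least squares over $\hat\beta_i\in\mathcal W_i=\sum_k\mathcal V(U_{ik})$. Define residuals $\hat r_j=y_j-\langle\hat\beta_j,z\rangle$.

5. **Voltage readout.** Let $\widehat\Gamma$ be the second moment matrix of $\hat r$ over $T_5=C_*L\varepsilon^{-4}$ snapshots. Given $O$ and $i$, let $\hat x$ minimize $(e_i-x)^{\mathsf T}\widehat\Gamma(e_i-x)$ over $x$ supported on $O\setminus i$ with $\|x\|_1\le2\kappa\sqrt h$. Output $\hat v_i=\langle\hat\beta_i,z\rangle+\langle\hat x,\hat r\rangle$.

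The procedure solves polynomially many convex quadratic programs and linear systems. It uses no voltage labels other than the noisy readings.

## 4 Guarantees

### 4.1 Comparison with the Oracle

**Theorem 1 (State estimation without a network model).** *Assume (1) and (A1)–(A4). There is a constant $C=C(\kappa)$ such that Hypha uses at most*

$$T=C\,\varepsilon^{-24}\log^{13}(n/\varepsilon)$$

*snapshots and runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $1-\varepsilon$, simultaneously for every nonempty $O\subseteq S$,*

$$
\frac1{|O|}\sum_{i\in O}\big(\mathcal E_i(O)-\mathcal E_i^\star(O)\big)\le C\varepsilon .
\tag{3}
$$

Taking $O=\{i\}$ gives a guarantee at every individual meter when no other voltage sensor is live.

Now suppose the live sensors form a uniformly random set of any fixed size less than $n$. Adding a random silent meter produces a uniformly random set in which that meter is a uniformly random member. Hence (3) also bounds the expected excess error at the silent meters, at every sensor density.

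The proof in Appendix A separates two effects. The influence of metered injections can extend over the whole grid, and pools capture it one scale at a time. The remaining influence of hidden injections can be estimated, on average, from $O(1/\varepsilon)$ live sensors.

### 4.2 Exact AC Power Flow

Keep the tree and ports, and replace (A1)–(A4) by the following model. Line $e$ has a complex $3\times3$ series impedance $Z_e$ with largest absolute entry $\ell_e$. The phasors satisfy the exact equations for wye-connected constant power loads,

$$
V_j=V_j^0+\sum_k Z_{jk}\,\overline{s_k/V_k},\qquad Z_{jk}=\sum_{e\in\pi(j)\cap\pi(k)}Z_e^{\phi(j)\phi(k)},\qquad |V_j^0|=1 .
\tag{4}
$$

The complex injections are $s_k=g_k(\omega,u_k)$. The common factor $\omega\in[0,1]^d$ and the private variables $u_k$ are independent, with arbitrary laws. We assume $|g_k|\le\bar s_k$ for some $\bar s_k>0$, and that $g_k$ is $\kappa\bar s_k$-Lipschitz in $\omega$.

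In both models, write $\ell(j,k)=\sum_{e\in\pi(j)\cap\pi(k)}\ell_e$. Here we require

$$
\sum_k\ell(j,k)\,\bar s_k\le\tfrac15\quad\text{for every port }j.
\tag{5}
$$

The right side of (4) then maps the set $\max_j|V_j-V_j^0|\le\frac13$ into itself with Lipschitz constant $9/20$. We take its unique fixed point there, as in Bolognani and Zampieri (2016).

Meter $j$ measures

$$Y_j=\big(|V_j|,\ \operatorname{Re}s_j/\bar s_j,\ \operatorname{Im}s_j/\bar s_j\big)+\mathcal N(0,\sigma^2I_3),$$

with independent noise. In every snapshot, including the training snapshots, each meter reports independently with probability $\rho$. The task is to estimate $|V_i|$ when meter $i$ is silent. The oracle is the posterior mean given all reports and the true model.

**Theorem 2 (Bayes risk under AC physics).** *Fix $\varepsilon,\sigma>0$, $\rho\in(0,1)$, $d$, and $\kappa$. There are a constant $C$ depending only on these parameters and an estimator, given no information about the grid, with the following property. On every grid in the model of this subsection, it uses $C\log n$ snapshots and time $n^C$. Its expected squared error, averaged over the meters, exceeds that of the oracle by at most $\varepsilon$.*

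The estimator searches for a bounded set of informative meters and fits a lookup table. Appendix B gives the proof. The constant in its sample bound is exponential in a power of $1/\varepsilon$.

### 4.3 Ablating the Learned Edges

Consider fully metered single-phase grids satisfying (1), (A1), and (A4) with $\kappa=6$. Injection readings are exact, and all $p_j,q_j,\xi_j$ are independent standard Gaussians. Conditions (A2) and (A3) then hold, and the oracle has zero error for $O=\{i\}$.

**Theorem 3 (Lower bounds).** *Suppose a procedure trained on $T$ snapshots succeeds with probability at least $1/2$ on every such grid.*

*(a) Let $n\ge4$ be even and $\varepsilon\le1/32$. If success means predicting every $v_i$ from the injections with mean squared error at most $\varepsilon$, then $T\ge(\log(n/2)-2)/(8\varepsilon)$.*

*(b) Let $n\ge3$. Suppose the procedure sees all injection histories but only $b$ voltage histories, chosen independently of the grid and the data. If success means predicting $v_1$ from the injections with mean squared error at most $1/64$, then $bT\ge n/6-3$.*

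Part (b) covers separate regression at each meter. It also covers fixed or random communication graphs, chosen without knowledge of the grid, whose receptive field contains $b$ voltage sensors. Appendix C gives the proof.

## 5 Conclusion

Under the linearized radial model with independent loads, polylogarithmically many unlabeled snapshots replace the oracle's network information, in the average sense of (3). Under exact AC physics, bounded loading, and a fixed random reporting rate, logarithmically many suffice for any fixed average accuracy.

The bounds do not certify a window of 24 hourly readings, and the exponents in Theorem 1 are far from the lower bound. We estimate voltages only at ports with a meter history and do not output switch or phase labels. Meshed operation, temporal dependence, and general load correlations remain open.

## Appendix A: Learning with Data-Driven Communication Edges

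### A.1 Notation and Concentration

Constants $c,C>0$ depend only on $\kappa$. Let $\Sigma=\operatorname{Cov}(s)$ and $\langle a,b\rangle_\Sigma=a^{\mathsf T}\Sigma b$. The matrix $\Sigma$ is block diagonal by port, and $I/\kappa\preceq\Sigma\preceq CI$. Thus (A4) gives $\|a_j\|^2\le\kappa$.

By independence, every linear form in $s$ or $z$ with coefficient vector $b$ has sub-Gaussian norm at most $C\|b\|$. Each $y_j$ has sub-Gaussian norm at most $C$.

We use Bernstein's inequality and its standard net extensions (Vershynin, 2018, Chapters 2 and 4).

- If $X,Y$ have sub-Gaussian norms $a,b$, then an average of $T$ independent copies of $XY$ is within $Cab\sqrt{x/T}$ of its mean, with probability at least $1-2e^{-x}$, for $1\le x\le T$.
- If $Y$ has sub-Gaussian norm at most $C$, then the averages of $Yz$ and $zz^{\mathsf T}$, projected onto a fixed $D$-dimensional subspace, are within $C\sqrt{(D+x)/T}$ of their means. This holds with the same probability when $T\ge D+x$.

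We condition on earlier batches and choose $x$ so that the total failure probability is at most $\varepsilon$. Unless stated otherwise, each union bound has $\mathrm{poly}(n/\varepsilon)$ events, so $x=CL$ suffices. In particular,

$$
\delta:=\max_{j,j'}|\widehat G_{jj'}-\mathbb E y_jy_{j'}|\le C\theta/\sqrt{C_*}.
\tag{6}
$$

### A.2 Decomposition by Electrical Depth

The depth of a bus is the sum of $\ell_e$ on its root path. Always $\|a_j(k)\|\le\sqrt2\,\ell(j,k)$. If $j,k$ have the same phase, (A1) shows that the two coordinates of $a_j(k)$ sum to at least $\ell(j,k)/\kappa$.

**Lemma 2.** *For every port $j$, $\sum_k\ell(j,k)^2\le C_0:=6\kappa^3$.*

*Proof.* For each phase $\psi$ that has a port, choose a port $j_\psi$ of that phase sharing the most lines with $j$. Every port $k$ of phase $\psi$ satisfies

$$\ell(j,k)\le\ell(j_\psi,k)\le\sqrt2\kappa\|a_{j_\psi}(k)\|.$$

Square, sum over $k$, and use $\|a_{j_\psi}\|^2\le\kappa$. ∎

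Put $\lambda_k=\sqrt{C_0}\,2^{-k}$. Let $\chi_k$ be the tent function equal to one at $\lambda_k$ and zero outside $(\lambda_k/2,2\lambda_k)$. For $0\le k\le K$, define

$$f_{ik}(j)=\chi_k(\ell(i,j))\,a_i(j).$$

The tents sum to one on $[\lambda_K,\lambda_0]$, and at most two are nonzero at any point. Ports with $\ell(i,j)<\lambda_K$ have small coefficients, so

$$
\Big\|\Big(a_i-\sum_kf_{ik}\Big)1_S\Big\|^2\le2n\lambda_K^2\le C\theta .
\tag{7}
$$

### A.3 Keys Represent Each Scale on Small Sets

**Lemma 3.** *On the concentration event, for all $i\in S$, $k\le K$, and $U\subseteq S$,*

$$\operatorname{dist}\big(f_{ik}1_U,\mathcal V(U)\big)^2\le C\lambda_k\sqrt{|U|L/T_2}.$$

*Proof.* Write $\lambda=\lambda_k$. It suffices to treat one phase $\psi$ and one of the two coordinates, and then add the six approximations. The corresponding scalar vector is

$$f(j)=1[\phi(j)=\psi]\sum_{e\in\pi(i)\cap\pi(j)}\Delta_e .$$

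Here $\Delta_e$ is the increment across $e$ of a product of two factors. The first is $\chi_k$ of the depth. The second is the running sum of $R_e^{\phi(i)\psi}$, or of $X_e^{\phi(i)\psi}$, along $\pi(i)$.

The running sum is bounded in magnitude by the depth. The tent is $(2/\lambda)$-Lipschitz and vanishes beyond $2\lambda$. Hence $|\Delta_e|\le5\ell_e$, and $\Delta_e=0$ on lines starting at depth at least $2\lambda$. The line crossing depth $2\lambda$, if any, has $|\Delta_e|\le2\lambda$. Therefore

$$\sum_e|\Delta_e|\le12\lambda,\qquad \sum_e\Delta_e^2/\ell_e\le60\lambda .$$

Let $H_{jj'}$ be the sum of the two coordinates of $a_j(j')$. For a vector $w$ on the ports, let $w_e\in\mathbb R^3$ collect its sums below $e$ on each phase. By (A1),

$$w^{\mathsf T}Hw=\sum_ew_e^{\mathsf T}(R_e+X_e)w_e\ge\kappa^{-1}\sum_e\ell_e\|w_e\|^2 .$$

For $t>0$ we can therefore solve $(H+tI)w=f$. Cauchy–Schwarz gives

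$$
t\|w\|^2+w^{\mathsf T}Hw=\sum_{e\in\pi(i)}\Delta_ew_e^\psi\le\sqrt{60\kappa\lambda\;w^{\mathsf T}Hw}\le15\kappa\lambda+w^{\mathsf T}Hw .
$$

Thus $t\|w\|^2\le15\kappa\lambda$.

Let $\tilde w$ have block $(w_j,w_j)$ at port $j$, and set $g=\langle\Sigma^{-1}\tilde w,s\rangle$. Then

$$\mathbb E\,gy_j=(Hw)_j=f(j)-tw_j .$$

The average $\hat f$ of $gy$ over the second batch is a linear combination of the keys. Its coefficients involve hidden quantities, but only its membership in this span is needed.

Every entry of $\hat f$ is within $C\|w\|\sqrt{L/T_2}$ of its mean. For nonempty $U$, choose $t=\sqrt{|U|L/T_2}$. Then

$$\|(\hat f-f)1_U\|^2\le Ct^2\|w\|^2\le C\lambda t .$$

The vector $w$ depends on $U$ only through $|U|$, so one union bound covers all $U$. ∎

### A.4 A Few Pools Cover Each Influential Subtree

Fix $i,k$, and write $\lambda=\lambda_k$ and $m=m_k$. The ports $j$ with $\ell(i,j)>\lambda/2$ form a set $\mathcal N$ that is either empty or consists of all ports below one line. Lemma 2 gives $|\mathcal N|\le4C_0/\lambda^2$. Let $F$ be the metered ports of one phase in $\mathcal N$.

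**Lemma 4.** *If $|F|\lambda^2\ge\theta$, then at most $C/\theta$ level-$m$ pools cover $F$.*

*Proof.* Put $\eta=1/(\lambda\sqrt m)\le\theta/\sqrt{C_*}$. For $u\in\mathcal U_m$, let $a_u=\sum_ju_ja_j$. Since $\|u\|^2\le1/m$, Lemma 2 and Cauchy–Schwarz bound each block of $a_u$ by $C/\sqrt m$. Consequently,

$$\|a_u1_{\mathcal N}\|\le C\eta .\tag{8}$$

For $j,j'\in F$, the difference $a_j-a_{j'}$ is supported on $\mathcal N$ and has norm at most $C$. Since $\Sigma$ is block diagonal,

$$|\langle a_j-a_{j'},a_u\rangle_\Sigma|\le C\eta .\tag{9}$$

Choose a maximal set $Q\subseteq F$ of pairwise unlinked meters. Their pools cover $F$. Let $b$ be the average of $a_j$ over $Q$, and put

$$D=\min_{u\in\mathcal U_m}\|b-a_u\|_\Sigma^2 .$$

Any two ports in $F$ have the same phase and share a path of depth greater than $\lambda/2$. Hence every block of $b$ on $F$ has norm at least $c\lambda$, and $\|b1_F\|\ge c\sqrt\theta$. For large $C_*$, (8) implies $D\ge c\theta$.

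Voltage noise adds only a nonnegative diagonal to the covariance. Its contribution to $2(\widehat Gu)_j$ is at most $C/m\le C\eta$. By (6) and (9), every $j\in Q$ satisfies

$$
\gamma_m(j)\le\max_u\big[2\langle b,a_u\rangle_\Sigma-\|a_u\|_\Sigma^2\big]+C(\eta+\delta)
=\|b\|_\Sigma^2-D+C(\eta+\delta).
$$

Distinct members of $Q$ fail test (2). For large $C_*$, they therefore satisfy

$$\langle a_j,a_{j'}\rangle_\Sigma\le\|b\|_\Sigma^2-D/2 .$$

Average over all ordered pairs in $Q$, using $\|a_j\|_\Sigma^2\le1$ on the diagonal:

$$\|b\|_\Sigma^2\le\frac1{|Q|}+\Big(1-\frac1{|Q|}\Big)\big(\|b\|_\Sigma^2-D/2\big).$$

Thus $(|Q|-1)D\le2$, which proves the lemma. ∎

We now fix $C_*$ large enough for this lemma and for the concentration bounds. Later constants may depend on it.

### A.5 The Injection Readout

**Lemma 5.** *On the concentration event, $\|\hat\beta_i-a_i1_S\|\le C\varepsilon$ for every $i\in S$.*

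*Proof.* By (A2) and (A3), the vector $c_i=\mathbb E\,y_iz$ has blocks $\operatorname{Cov}(z_j)a_i(j)$. In particular, $\|c_i\|\le C$.

*Selection.* Given the first two batches, at most $2n^J$ sets $B\setminus U$ can arise at each level in step 3. Apply the subspace bound with $x=CJL\le CT_2$. For all these sets,

$$\|\operatorname{Proj}_{\mathcal V(B\setminus U)}(\hat c_i-c_i)\|\le C\theta .$$

Fix $i,k$. The sets added in the $J$ rounds are disjoint, so the squared projections of $c_i$ onto their subspaces sum to at most $C$. In some round, the selected projection therefore has norm at most $C\theta$.

Let $U'\subseteq U_{ik}$ be the set at the start of that round. By the selection rule, every level-$m_k$ pool $B$ satisfies

$$\|\operatorname{Proj}_{\mathcal V(B\setminus U')}c_i\|\le C\theta .\tag{10}$$

Let $g=f_{ik}1_{B\setminus U'}$. Since $\lambda_k\sqrt{m_k}\le C/\theta$, Lemmas 1 and 3 give $\hat g\in\mathcal V(B\setminus U')$ with $\|g-\hat g\|\le C\theta^2$. Since $\chi_k\ge\chi_k^2$, we also have $\langle c_i,g\rangle\ge\|g\|^2/\kappa$. Together with (10),

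$$\|g\|^2/\kappa\le C\theta(\|g\|+C\theta^2)+C\theta^2 .$$

Hence $\|g\|^2\le C\theta^2$.

*Approximation.* On $S$, the vector $f_{ik}$ is supported on the three sets $F$ of Section A.4. If $|F|\lambda_k^2<\theta$, its squared norm on $F$ is at most $8\theta$. Otherwise, Lemma 4 covers $F$ by $C/\theta$ pools, each contributing at most $C\theta^2$ outside $U'$. In either case,

$$\|f_{ik}1_{S\setminus U_{ik}}\|^2\le C\theta .$$

Since $|U_{ik}|\le Jm_k$, Lemma 3 also gives

$$\operatorname{dist}\big(f_{ik}1_{U_{ik}},\mathcal V(U_{ik})\big)^2\le C\theta^3 .$$

Each port belongs to the support of at most two $f_{ik}$. Using (7) and $K\le CL$,

$$\operatorname{dist}(a_i1_S,\mathcal W_i)\le C\big(\sqrt\theta+\sqrt{K\theta}+K\theta^{3/2}\big)\le C\varepsilon .$$

*Regression.* The residual $r_i=y_i-\langle a_i1_S,z\rangle$ is uncorrelated with $z$. The population least squares solution $\beta^\circ$ in $\mathcal W_i$ is therefore within $C\varepsilon$ of $a_i1_S$.

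We have $(\dim\mathcal W_i+L)/T_4\le C\varepsilon^2/C_*$, with this $C$ independent of $C_*$. The empirical covariance of $z$ on $\mathcal W_i$ is thus at least $I/(2\kappa)$. The projection onto $\mathcal W_i$ of the empirical average of $(y_i-\langle\beta^\circ,z\rangle)z$ has norm at most $C\varepsilon$. The normal equations give $\|\hat\beta_i-\beta^\circ\|\le C\varepsilon$. ∎

### A.6 Screening the Hidden Injections

Insert lines of zero impedance so that every port is a leaf and every vertex has at most two children. This changes neither (1) nor (4). The following decomposition is standard.

**Lemma 6.** *Given $n'$ marked leaves and an integer $h\ge2$, one can delete at most $8n'/h$ lines so that every component has at most $h$ marked leaves and at most two deleted lines hanging below it.*

*Proof.* Work upward. Cut above a nonroot vertex whenever its remaining subtree has more than $h/2$ marked leaves. This makes at most $2n'/h$ cuts and leaves at most $h$ marked leaves per component.

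Next, isolate each vertex for which both child branches contain a first-stage cut. There are at most $2n'/h$ such vertices, and each needs at most three deletions.

Every deleted line has a first-stage cut at or below it. Thus a component with two deleted lines below it contains one of the isolated vertices, and consists of that vertex alone. ∎

If any line is deleted, there are at most $16n'/h$ components.

**Lemma 7.** *For every nonempty $O\subseteq S$, there are vectors $x^i$ supported on $O\setminus i$, with $\|x^i\|_1\le2\kappa\sqrt h$, such that*

$$
\frac1{|O|}\sum_{i\in O}\Big[\mathbb E(r_i-\langle x^i,r\rangle)^2-\operatorname{Var}\xi_i-\mathcal E_i^\star(O)\Big]\le\frac Ch .
$$

*Proof.* Let $\Gamma=\operatorname{Cov}(r_O)\succeq I/\kappa$. Since $r$ is uncorrelated with $z$, the linear prediction formula gives

$$\mathcal E_i^\star(O)+\operatorname{Var}\xi_i=1/(\Gamma^{-1})_{ii}.$$

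Apply Lemma 6 with $O$ marked. Let $\Gamma_1$ retain only the blocks of $\Gamma$ within components. Let $x^i$ be the best linear predictor of $r_i$ from the other live residuals in its component. Its error is $1/(\Gamma_1^{-1})_{ii}$. Moreover,

$$\|x^i\|^2/\kappa\le\operatorname{Var}r_i\le1+\kappa,$$

which gives the $\ell_1$ bound because $x^i$ has fewer than $h$ nonzero entries. If no line was deleted, there is nothing further to prove.

The residuals are $r_j=\sum_k\langle a_j(k),s_k-z_k\rangle+\xi_j$. Within a component, write each residual as a local part plus a boundary part. The local part contains $\xi_j$ and the drops on the component's own lines caused by its own ports. Local parts of different components are uncorrelated.

The boundary part is linear in at most 15 random variables: three voltages at the top of the component, and six flows through each lower cut. Hence $\Gamma$ and $\Gamma_1$ each differ from the covariance of the local parts by rank at most 30 per component. It follows that

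$$\operatorname{rank}(\Gamma^{-1}-\Gamma_1^{-1})=\operatorname{rank}(\Gamma-\Gamma_1)\le C|O|/h .$$

Both inverses lie between $0$ and $\kappa I$, so their difference has trace at most $C|O|/h$. Using fewer predictors cannot reduce the error, so

$$(\Gamma^{-1})_{ii}\ge(\Gamma_1^{-1})_{ii}\ge\frac1{1+\kappa}.$$

Therefore

$$
\sum_{i\in O}\Big[\frac1{(\Gamma_1^{-1})_{ii}}-\frac1{(\Gamma^{-1})_{ii}}\Big]\le(1+\kappa)^2\operatorname{tr}(\Gamma^{-1}-\Gamma_1^{-1})\le\frac{C|O|}h .\qquad∎
$$

**Proof of Theorem 1.** The difference $\hat r_j-r_j$ is linear in $z$ and hence uncorrelated with $r$. By Lemma 5, it has standard deviation at most $C\varepsilon$. Every feasible $x$ in step 5 has $(1+\|x\|_1)^2\le C/\varepsilon$, so

$$\mathbb E(\hat r_i-\langle x,\hat r\rangle)^2\le\mathbb E(r_i-\langle x,r\rangle)^2+C\varepsilon .$$

The entries of $\widehat\Gamma$ are accurate to $C\sqrt{L/T_5}\le C\varepsilon^2$. The empirical and population objectives in step 5 thus differ by at most $C\varepsilon$, uniformly over $O$, $i$, and feasible $x$.

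Finally,

$$\mathcal E_i(O)=\mathbb E(\hat r_i-\langle\hat x,\hat r\rangle)^2-\operatorname{Var}\xi_i .$$

Comparing $\hat x$ with $x^i$ and applying Lemma 7 proves (3). All five batches have size at most $CL\theta^{-12}=CL^{13}\varepsilon^{-24}$. ∎

## Appendix B: Learning under Exact AC Power Flow

Constants now depend on $\sigma,\rho,d,\kappa$. Apply Lemma 6 with all meters marked, for an integer $h$ chosen below. Write $Y_{\mathcal C}$ for the readings in component $\mathcal C$, before any reports are dropped. Let $\mathrm{TC}$ be the relative entropy between the law of $Y_S$ and the product of the laws of the $Y_{\mathcal C}$.

### B.1 Dependence between Components

**Lemma 8.** $\mathrm{TC}\le Cn(\log h)/h$.

*Proof.* If no line is deleted, $\mathrm{TC}=0$. Otherwise, consider a component $\mathcal C$ containing a meter. Its boundary variables are:

- the common factor $\omega$;
- the three complex voltage deviations at its top bus;
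- $\lambda_eI_e$ for each lower cut $e$, where $I_e\in\mathbb C^3$ is the current and $\lambda_e$ is the depth of the upper end of $e$.

Port currents have magnitude at most $\frac32\bar s_k$, so (5) bounds all these variables by constants. Round them to mesh $1/h$, and call the result $\Pi_{\mathcal C}$. It takes at most $(Ch)^{d+18}$ values.

Consider two realizations with the same $W_{\mathcal C}=(u_{\mathcal C},\Pi_{\mathcal C})$, where $u_{\mathcal C}$ collects the private variables in $\mathcal C$. In (4), each voltage inside $\mathcal C$ is its nominal value plus three terms: the top deviation, the drops caused by internal ports, and the drops caused by lower cuts. The coefficients of $I_e$ have magnitude at most $\lambda_e$.

By (5) and the Lipschitz assumption, the largest internal voltage difference $\Delta$ satisfies

$$\Delta\le C/h+\tfrac9{20}\Delta .$$

Hence every noiseless reading in $\mathcal C$ is within $C/h$ of its conditional mean given $W_{\mathcal C}$.

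Define a comparison law with independent components. In each component, draw $u_{\mathcal C}$ from its true law and draw $\Pi_{\mathcal C}$ independently and uniformly from its range. Add Gaussian noise to the conditional mean just described, taken to be zero where it is undefined.

The private variables have the same joint law in both models. The chain rule and convexity of relative entropy therefore bound the divergence between the two laws of $Y_S$ by

$$\sum_{\mathcal C}(d+18)\log(Ch)+\frac{Cn}{\sigma^2h^2}\le\frac{Cn\log h}h .$$

The product of the marginals minimizes relative entropy among product laws, which proves the lemma. ∎

### B.2 Local Estimation at Every Reporting Rate

Let $\mathcal M(t)$ be the Bayes risk averaged over meters when the reporting rate is $t$. Let $\mathcal M_{\rm loc}(t)$ be the corresponding risk when each meter uses only reports from its own component.

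**Lemma 9.** *If $\rho+h^{-3/4}\le1$, then $\mathcal M_{\rm loc}(\rho)-\mathcal M(\rho)\le Ch^{-1/4}\log h$.*

*Proof.* Let $D$ be the random set of reporting meters, and let $\mathsf h$ denote differential entropy. The function

$$\Phi(t)=\mathbb E_D\Big[\sum_{\mathcal C}\mathsf h(Y_{D\cap\mathcal C})-\mathsf h(Y_D)\Big]$$

is a polynomial with $\Phi(0)=0$ and $\Phi(1)=\mathrm{TC}$. With $\mathcal C(i)$ the component of $i$, differentiation gives

$$\Phi'(t)=\sum_{i\in S}\mathbb E_D\,I\big(Y_i;\,Y_{D\setminus\mathcal C(i)}\mid Y_{(D\cap\mathcal C(i))\setminus i}\big)\ge0 .$$

Given the local reports, the first coordinate of $Y_i$ is a variable in $[\frac23,\frac43]$ plus independent Gaussian noise. It is sub-Gaussian with variance proxy $\frac19+\sigma^2$.

By the variational formula for relative entropy, the squared difference between its global and local posterior means is at most $2(\frac19+\sigma^2)$ times the divergence between those posteriors. The expectation of this squared difference is the excess risk. Hence

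$$\mathcal M_{\rm loc}(t)-\mathcal M(t)\le C\Phi'(t)/n .$$

By Lemma 8, some $t\in[\rho,\rho+h^{-3/4}]$ has

$$\Phi'(t)/n\le Ch^{-1/4}\log h .$$

A component contains at most $h$ meters. Pinsker's inequality bounds the total variation between its reporting patterns at rates $t$ and $\rho$ by $C\sqrt h\,(t-\rho)\le Ch^{-1/4}$. Since risks are bounded,

$$\mathcal M_{\rm loc}(\rho)\le\mathcal M_{\rm loc}(t)+Ch^{-1/4}.$$

More reports cannot increase the Bayes risk, so $\mathcal M(t)\le\mathcal M(\rho)$. Combining these inequalities proves the lemma. ∎

### B.3 Proof of Theorem 2

Choose $h$ so that the bound in Lemma 9 is at most $\varepsilon/3$.

For each reporting pattern, a local posterior mean is a function of at most $3h$ real readings. Each partial derivative is a posterior covariance of bounded variables divided by $\sigma^2$, and is therefore bounded by $C$.

Clip the readings to a fixed interval outside which they fall with sufficiently small probability. Round the readings and the output to a sufficiently fine mesh. The resulting lookup table increases the risk by at most $\varepsilon/3$. The interval and mesh depend only on the parameters in the theorem.

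For meter $i$, let $\mathcal F_i$ contain all such tables, with values in $[\frac23,\frac43]$, on all sets of at most $h$ other meters. Then $|\mathcal F_i|\le C'n^h$, where $C'$ is independent of the grid. Select $f\in\mathcal F_i$ by minimizing the training average of

$$1[i\text{ reports}]\,(Y_{i,1}-f)^2 .$$

This loss has mean $\rho\big(\mathbb E(|V_i|-f)^2+\sigma^2\big)$ and bounded sub-exponential norm. For $T\ge\log(2|\mathcal F_i|)$, Bernstein's inequality and a union bound show that the expected excess risk over $\mathcal F_i$ is at most $C\sqrt{\log(2|\mathcal F_i|)/T}$.

This is at most $\varepsilon/3$ when $T$ is a sufficiently large constant multiple of $\log n$. Enumerating the classes takes polynomial time for fixed parameters. ∎

## Appendix C: Lower Bounds

All lines in the constructions have equal resistance and reactance. Write $w_j=p_j+q_j$, so the $w_j$ are independent $\mathcal N(0,2)$ variables.

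**Proof of Theorem 3(a).** Match the first $n/2$ meters to the others by a uniformly random bijection $\mu$, extended to an involution. Give each pair its own trunk of resistance $a=\sqrt{2\varepsilon}\le\frac14$, and give each meter a service line of resistance $\frac12-a$. Then

$$v_i=\tfrac12w_i+aw_{\mu(i)},\qquad \operatorname{Var}v_i\le\tfrac58 .$$

One snapshot has relative entropy $na^2$ from the reference law with $a=0$. The mutual information between $\mu$ and the training data is therefore at most $2\varepsilon nT$.

The possible prediction functions for meter $i$ are at mutual $L^2$ distance $2a$. A successful predictor is within $\sqrt\varepsilon<a$ of the correct one, so success identifies $\mu$. Fano's inequality gives

$$2\varepsilon nT\ge\tfrac12\log\big((n/2)!\big)-\log2 .$$

The bound $\log m!\ge m\log m-m$ completes the proof. ∎

**Proof of Theorem 3(b).** Use two trunks from the substation. Attach each meter through a service line to one trunk, chosen by an independent fair coin. Every line has resistance $a=1/(2\sqrt n)$, so $\operatorname{Var}v_i\le(n+3)/(2n)\le1$.

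Let $\zeta_j$ indicate that meter $j$ shares the trunk of meter 1. The variables $\zeta_2,\dots,\zeta_n$ are independent fair bits, and

$$v_1=2aw_1+a\sum_{j\ge2}\zeta_jw_j .$$

The injections are independent of $\zeta$. Each voltage reading has signal variance at most one and unit Gaussian noise, so it carries at most $\frac12\log2$ nats. The total information about $\zeta$ is at most $\frac12bT\log2$.

Project the trained predictor onto each $w_j$ in $L^2$, and round its coefficient to $0$ or $a$. By Bessel's inequality, each wrong bit contributes at least $a^2/2=1/(8n)$ to the squared error. Success therefore leaves at most $n/8\le(n-1)/4$ wrong bits.

A Hamming ball of that radius has probability at most $e^{-0.13(n-1)}$. Fano's inequality for approximate recovery gives

$$\tfrac12bT\log2\ge0.065(n-1)-\log2 ,$$

which implies $bT\ge n/6-3$. ∎
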